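# Static Forms of Regularized Unbalanced Optimal Transport: A Classification of Growth Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-free solvers for cellular dynamics compute a static coupling and then mix conditional paths between pairs of cells. Ying et al. (2026a) extended this scheme to deterministic unbalanced transport with general convex growth penalties by learning the paths. They left open the stochastic problem, regularized unbalanced optimal transport (RUOT). We settle it for smooth penalties on the torus. With noise, the scheme can be exact only for the penalties of killed Brownian motion. For every other penalty, the predicted intermediate populations have a worst-case error that no choice of cost or conditional paths removes. Couplings that join a cell to any bounded number of descendants cannot reproduce the RUOT value either. We then prove a converse to a theorem of Baradat and Lavenant: in dimension at least two, RUOT is an entropy minimization problem, for any reference model, only if its penalty comes from branching Brownian motion. In particular, the quadratic penalty has no such form. For the branching penalties we give an exact flow matching objective whose conditional paths are trees.

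## 1 Introduction

Single-cell experiments record a population at a few times without following individual cells. Between two records, cells drift, fluctuate, divide and die. RUOT models all four effects. It selects a drift and a growth rate of least cost, subject to a Fokker–Planck equation with a source term (Baradat and Lavenant, 2021; Zhang et al., 2025). A convex penalty $\Psi$ on the growth rate expresses the biological prior.

Efficient solvers for related problems share one design. A static problem decides how much mass passes between each pair of cells, and a conditional path describes how it passes. The vector fields are then learned by regression, without simulating them. This design is exact for Schrödinger bridges (Tong et al., 2024) and for the Wasserstein–Fisher–Rao (WFR) problem (Peng et al., 2026).

The SUDO method of Ying et al. (2026a) showed that the design needs no closed forms: without noise, the path and the cost can be learned for general $\Psi$. For RUOT, SUDO adds Brownian bridge noise as an approximation, and its authors leave a rigorous treatment to future work. Their method suggests that the correct stochastic paths could also be learned, provided that they exist.

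We determine when they exist. Our contributions are as follows.

- **Pairwise paths.** An exact pairwise solver exists if and only if $\Psi$ is the penalty of killed Brownian motion. Otherwise there is a positive lower bound on the error, uniform over all costs and paths (Theorem 4.1).
- **Static forms.** The RUOT value has a static form on tuples of bounded size only for the same penalties (Theorem 4.2).
- **Entropy forms.** In dimension at least two, RUOT is an entropy minimization problem if and only if $\Psi$ is a branching penalty (Theorem 5.1).
- **Tree-valued paths.** For each branching penalty, flow matching on trees recovers the RUOT fields exactly (Theorem 5.2).

In the first three results, necessity is the new direction.

## 2 Related works

### 2.1 Static Forms of Unbalanced Transport

Without noise, dynamic unbalanced transport reduces to a semi-coupling problem (Chizat et al., 2018; see also Liero et al., 2018). Cao et al. (2026) develop duality for controlled branching diffusions and extend the semi-coupling formula in the case of zero volatility. With noise, static forms are known for balanced bridges (Léonard, 2014) and for killed diffusions (Chen et al., 2022).

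### 2.2 Simulation-free Solvers with Noise

USB (Ying et al., 2026b) approximates RUOT using a WFR coupling. R. Wang et al. (2026) note that consistency of that coupling with its paths is not established, and they design a different action. Elysium (Z. Wang et al., 2026) is exact for killed Brownian motion and handles growing populations by reversing time. Theorem 4.1 shows that killing is the only RUOT model with an exact pairwise solver.

### 2.3 Branching Brownian Motion

Baradat and Lavenant (2021) proved that entropy minimization relative to branching Brownian motion relaxes to RUOT. They examine other branching processes by formal computation, and they discuss why a Sinkhorn algorithm appears infeasible (their Sections 6.2 and 6.3.1). This is the closest earlier work. Our obstructions are theorems about arbitrary static costs and arbitrary reference laws, with no Markov or branching assumption on the latter.

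### 2.4 Methods of Proof

The use of Borsuk–Ulam theorems against continuously chosen parameters comes from nonlinear approximation (DeVore et al., 1989). Our splitting of the target into two parts resembles the communication bounds of Abelson (1980). Detecting a nonlinearity through higher derivatives of the solution map is standard in inverse problems (Kurylev et al., 2018). An analogous rigidity theorem singles out the entropic risk measure (Kupper and Schachermayer, 2009).

## 3 Preliminaries

**Regularized Unbalanced Optimal Transport.** Following Baradat and Lavenant, we work on the torus $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$. Fix $\sigma>0$. For finite nonnegative measures $\mu_0,\mu_1$,

$$
\begin{aligned}
&\mathrm{RUOT}(\mu_0,\mu_1)=\inf_{\rho,u,g}\int_0^1\!\!\int_{\mathcal X}\tfrac12\big(|u|^2+\Psi(g)\big)\,d\rho_t\,dt,\\
&\text{s.t.}\quad \partial_t\rho+\nabla\cdot(\rho u)=\rho g+\tfrac{\sigma^2}{2}\Delta\rho,\qquad \rho_0=\mu_0,\quad\rho_1=\mu_1 .
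\end{aligned}\tag{1}
$$

The equation is understood weakly. We call $\mu_0\neq0$ the source and $\mu_1$ the target, and we identify measures with their densities when these exist.

**Growth Penalties.** Let $\Psi:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous, with minimum $0$. Define

$$
H(p)=\sup_g\Big\{pg-\frac{\Psi(g)}{2\sigma^2}\Big\},\qquad F(w)=wH(\log w)\quad(w>0).
$$

Throughout, **$H$ is finite and $C^\infty$, with $H''>0$**. This holds for all four convex penalties used in SUDO (Section 5.3). Note that $F(1)=0$.

We call $\Psi$ a *branching penalty* if

$$
F(w)=\sum_{j\ge0,\ j\ne1}q_j(w^j-w)\quad\text{for all }w>0,\qquad q_j\ge0. \tag{2}
$$

The associated branching Brownian motion has generator $\frac{\sigma^2}2\Delta$ between events, and each cell is replaced by $j$ cells at rate $q_j$.

We call $\Psi$ a *killing penalty* if $F$ is affine. Equivalently, $F(w)=\lambda(1-w)$ for some $\lambda>0$, that is,

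$$
\Psi(g)=2\sigma^2\big(\lambda+g-g\log(-g/\lambda)\big)\quad(g\le0),\qquad \Psi(g)=\infty\quad(g>0).
$$

**Potentials.** For a positive function $f$, consider the system

$$
\begin{aligned}
-\partial_tw&=\tfrac{\sigma^2}2\Delta w+F(w),& w_1&=f,\\
\partial_t\hat w&=\tfrac{\sigma^2}2\Delta\hat w+F'(w)\hat w,&\hat w_0&=\mu_0/w_0 .
\end{aligned}\tag{3}
$$

Let $\mathcal U\subset L^\infty$ be the set of $f$ for which the first equation has a mild solution on $[0,1]$ that is bounded above and away from zero. It contains the constant $1$. For $f\in\mathcal U$ put

$$
G(f)=\int\log w_0\,d\mu_0,\qquad M(f)=f\hat w_1 .
$$

A target is *regular* if it equals $M(f)$ for a smooth $f\in\mathcal U$. Direct computation shows that

$$
\rho^\star=w\hat w,\qquad u^\star=\sigma^2\nabla\log w,\qquad g^\star=H'(\log w)=F'(w)-F(w)/w \tag{4}
$$

then satisfies the constraints in (1). The next statement is the usual verification argument, together with a local existence result.

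**Proposition 3.1.** *For a regular target, (4) is the unique minimizer of (1). Every smooth density close enough in $L^\infty$ to a regular target is regular. For every $f\in\mathcal U$,*

$$
G(f)=\sup_{\mu_1\in L^1_+}\Big\{\int\log f\,d\mu_1-\sigma^{-2}\,\mathrm{RUOT}(\mu_0,\mu_1)\Big\}. \tag{5}
$$

*If $f$ is smooth, the supremum may be taken over all finite measures and is attained at $M(f)$.*

The proof is in Appendix A.2.

## 4 Conditional Paths and Static Forms

In this section the source is an empirical measure $\mu_0=\sum_{i=1}^Nm_i\delta_{x_i}$ with $m_i>0$. A single cell is allowed.

Let $Z=\{1,\dots,N\}\times\mathcal X^k$, with points $z=(i,y_1,\dots,y_k)$ and the product of counting and Lebesgue measure. A *semi-coupling of order $k$* is a tuple $\gamma=(\gamma_0,\dots,\gamma_k)$ of nonnegative integrable functions on $Z$ such that

$$
\int_{\mathcal X^k}\gamma_0(i,\cdot)=m_i\ \ \text{for all }i,\qquad
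\sum_{l=1}^k\int_Z\varphi(y_l)\gamma_l\,dz=\int\varphi\,d\mu_1\ \ \text{for all }\varphi\in L^\infty .
$$

Thus mass $\gamma_0$ leaves $x_i$ and mass $\gamma_l$ arrives at $y_l$. Any measurable cost $c:Z\times[0,\infty)^{k+1}\to(-\infty,\infty]$ defines a static problem

$$
\mathcal S(\mu_1)=\inf_\gamma\int_Zc(z,\gamma(z))\,dz, \tag{6}
$$

where $\gamma$ ranges over the semi-couplings with integrable cost. We assume neither convexity nor homogeneity of $c$. The case $k=1$ includes entropic transport and the static problem of SUDO.

**Pairwise Solvers.** A *pairwise solver with $L$ parameters* minimizes (6) with $k=1$ and returns

$$
\rho_t=\int_Z\rho_t\big(\cdot\mid z,\gamma(z)\big)\,dz, \tag{7}
$$

where the conditional paths $\rho_t(\cdot\mid z,\gamma)$ are any measurable family of finite measures. The cost and the paths may depend arbitrarily on $\mu_0$, $\Psi$ and $\sigma$. At $z=(i,y)$ they may also depend on $\mu_1(y)$ and on a vector $\eta(\mu_1)\in\mathbb R^L$ fitted to the whole target.

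We require only that the solver be well posed on regular targets. This means that (6) has a unique minimizer, that (7) is finite, and that $\eta$ and $\gamma_0$ depend continuously on $\mu_1\in C^\infty$, the latter weakly in $L^1$.

With exact regression, USB and stochastic SUDO have the form (7). As an example of well-posedness, take one source cell and the WFR cost with parameter $\delta$. The unique minimizer has $\gamma_1=\mu_1$ and $\gamma_0\propto\mu_1\cos^2\min\{\mathrm{dist}(x_1,\cdot)/2\delta,\pi/2\}$.

We measure error in the bounded Lipschitz norm $\|\nu\|_{\rm BL}=\sup\{\int\varphi\,d\nu:|\varphi|\le1,\ \mathrm{Lip}\,\varphi\le1\}$.

**Theorem 4.1.** *Fix any empirical source.*

*(a) Suppose $\Psi$ is not a killing penalty. For each $L\ge0$ there are $\varepsilon>0$ and a compact set $\mathcal K$ of regular targets such that every pairwise solver with $L$ parameters satisfies*

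$$
\sup_{\mu_1\in\mathcal K}\int_0^1\|\rho_t-\rho_t^\star\|_{\rm BL}\,dt\ge\varepsilon .
$$

*(b) If $\Psi$ is a killing penalty, a pairwise solver with $L=0$ is exact on all regular targets.*

The proof is in Appendix A.3. In (a), both $\varepsilon$ and $\mathcal K$ are chosen before the solver, so better training of the cost and the paths cannot remove the error. The static cost need not have any relation to the RUOT value.

The error is not an artifact of the atoms in the source. If we mollify $\mu_0$ and keep $f$ fixed, the target and the optimal path (4) vary continuously. Any extension of the solver that is continuous in both marginals therefore errs by at least $\varepsilon/2$ on some pair of smooth densities.

Since cells divide in two, one might hope that triples repair what pairs miss. They do not, even for the optimal value.

**Theorem 4.2.** *Fix any empirical source. There exist $k\ge1$ and a cost $c$ with $\mathcal S(\mu_1)=\mathrm{RUOT}(\mu_0,\mu_1)$ for all $\mu_1\in L^1_+$ if and only if $\Psi$ is a killing penalty. In that case $k=1$ suffices.*

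The proof is in Appendix A.4. In particular, no penalty that permits proliferation has a static form of finite order.

## 5 Simulation-free Training with Branching Penalties

### 5.1 Penalties with an Entropy Form

A Schrödinger problem can avoid Theorem 4.2, because its reference model may produce arbitrarily many descendants. We allow a general reference. Let $(X_0,X_1)$ be a pair of random finite nonnegative measures on $\mathcal X$ under a probability $R$. For $\kappa>0$ define

$$
\mathcal E(\mu_0,\mu_1)=\inf\big\{\kappa\,\mathrm{KL}(P\|R):\ \mathbb E_PX_0=\mu_0,\ \mathbb E_PX_1=\mu_1\big\}.
$$

Assume that $X_0$ is not almost surely zero and that its total mass has some finite exponential moment. We say that RUOT has an *entropy form* if, for some such $R$ and $\kappa$, the weakly lower semicontinuous envelope of $\mathcal E$ satisfies

$$
\overline{\mathcal E}(\mu_0,\mu_1)=\Lambda(\mu_0)+\mathrm{RUOT}(\mu_0,\mu_1)\qquad\text{for all }\mu_0,\mu_1, \tag{8}
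$$

where $\Lambda$ is any function with values in $(-\infty,\infty]$. If $X_0$ is deterministic, this is a condition at one source only.

Baradat and Lavenant (2021, equation (1.8)) prove (8) for the penalty (2), with $\kappa=\sigma^2$ and $R$ the associated branching Brownian motion. No other penalty is possible.

**Theorem 5.1.** *Let $d\ge2$. RUOT has an entropy form if and only if $\Psi$ is a branching penalty.*

The proof is in Appendix A.5.

### 5.2 Flow Matching on Trees

Let $\Psi$ be a branching penalty and let $\mu_0$ be any source. Write $R_x$ for the law of the branching Brownian motion started from one cell at $x$, and put $R=\int R_x\,\mu_0(dx)$. Displacements are lifted to $\mathbb R^d$.

The conditioning variable $z$ now consists of the root $x$, the family tree with its event times, and the positions $Y_1,\dots,Y_n$ of the cells alive at time $1$. Given $z$, all other positions are jointly Gaussian, with a law that does not depend on the data. These are the conditional paths, and they can be sampled without time stepping.

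Let $R^z$ be the image of $R$ under $z$. The static problem is

$$
\min_\gamma\ \sigma^2\,\mathrm{KL}(\gamma\|R^z)\quad\text{s.t.}\quad \int\delta_x\,d\gamma=\mu_0,\qquad\int\sum_j\delta_{Y_j}\,d\gamma=\mu_1 . \tag{9}
$$

Write $\mathcal N_t$ for the cells alive at time $t$ and $X^v_t$ for the position of cell $v$. Let $T_v\le1$ be the time at which its path ends, and let $n_v$ be its number of offspring if $T_v<1$. For bounded measurable fields $u_\theta,g_\theta$, define

$$
\begin{aligned}
\mathcal L_{\rm tree}(\theta)=\mathbb E^\star\Big[&\int_0^1\sum_{v\in\mathcal N_t}\Big(|u_\theta|^2-2u_\theta\cdot\frac{X^v_{T_v}-X^v_t}{T_v-t}+g_\theta^2\Big)dt\\
&-2\sum_{v:\,T_v<1}(n_v-1)\,g_\theta(X^v_{T_v},T_v)\Big].
\end{aligned}
$$

In the first line the fields are evaluated at $(X_t^v,t)$. The symbol $\mathbb E^\star$ integrates over the solution of (9) and the conditional path.

**Theorem 5.2.** *Let $\Psi$ be a branching penalty and let $\mu_1=M(f)$ be regular. Problem (9) has value $\mathrm{RUOT}(\mu_0,\mu_1)$ and the unique solution*

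$$
\gamma^\star=w_0(x)^{-1}\prod_jf(Y_j)\,R^z .
$$

*The mean population at time $t$ under $\mathbb E^\star$ is $\rho_t^\star$, and*

$$
\mathcal L_{\rm tree}(\theta)=\int_0^1\!\!\int\big(|u_\theta-u^\star|^2+|g_\theta-g^\star|^2\big)\,d\rho_t^\star\,dt+\text{const}.
$$

The proof is in Appendix A.6. The tilted law $\gamma^\star$ is the one underlying the duality of Baradat and Lavenant. What we add here is the regression objective. By Theorem 4.2, if some $q_j$ with $j\ge2$ is positive, no static problem of finite order can replace (9).

### 5.3 The Standard Penalties

The table applies our theorems to the convex penalties of SUDO, each with weight $\delta^2$. We write $\alpha=\sigma^2/\delta^2$.

| Penalty $\Psi(g)$ | $F(w)$ | Exact pairwise solver, or static form of finite order | Entropy form ($d\ge2$) |
|---|---|---|---|
| WFR: $\delta^2g^2$ | $\frac\alpha2w\log^2w$ | never | never |
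| Only-growth: $2\delta^2(1-g+g\log g)$, $g\ge0$ | $\frac1\alpha(w^{1+\alpha}-w)$ | never | iff $\alpha\in\{1,2,\dots\}$ |
| Only-death: $2\delta^2(1+g-g\log(-g))$, $g\le0$ | $\frac1\alpha(w^{1-\alpha}-w)$ | iff $\alpha=1$ | iff $\alpha=1$ |
| No preference: $2\delta^2(1-\sqrt{1+g^2}+g\operatorname{arsinh}g)$ | $\frac1{2\alpha}(w^{1+\alpha}+w^{1-\alpha}-2w)$ | never | iff $\alpha=1$ |

The weight of the penalty therefore cannot be tuned independently of the noise level if the model is to remain a Schrödinger problem.

## 6 Conclusion

We have classified growth penalties by the static descriptions that RUOT admits. Killing penalties reduce to pairs of cells. The other branching penalties reduce to trees, but not to tuples of bounded size. All remaining penalties, including the quadratic one, have no static form of finite order and, for $d\ge2$, no entropy form.

The results have three limitations. First, they are proved on the torus for smooth $H$, and Theorem 5.1 leaves $d=1$ open. Second, the gap $\varepsilon$ is not explicit and depends on the source and on $L$. It does not exclude convergent methods that fit a growing number of parameters to the target. Third, Theorem 5.2 is a population-level identity. We have not analysed the cost of sampling $\gamma^\star$ or tested the objective on data.

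## A Proofs

Write $P_t=e^{t\sigma^2\Delta/2}$ for the heat semigroup and $p_t$ for its kernel. The arrow $\rightharpoonup$ denotes weak-* convergence in $L^\infty$. Brackets indicate dependence on the data, as in $\hat w_1[f]$. Finite-dimensional function spaces carry the $L^2$ norm.

### A.1 Three Lemmas

**Lemma A.1.**

*(a) The set $\mathcal U$ is open in $L^\infty$. The maps $f\mapsto w\in C_b([0,1)\times\mathcal X)$ and $f\mapsto\hat w_1\in C^{1,1/2}$ are $C^\infty$. Moreover $\hat w_1>0$ and $DG(f)h=\int h\hat w_1$.*

*(b) Let $f_n\rightharpoonup f\in\mathcal U$, with values in a fixed compact subset of $(0,\infty)$. Then $f_n\in\mathcal U$ for large $n$, $w_0[f_n]\to w_0[f]$ uniformly, and $\hat w_1[f_n]\to\hat w_1[f]$ in $C^1$.*

*(c) At a smooth $f\in\mathcal U$, the map $M$ is a local diffeomorphism of $L^\infty$, and its inverse sends smooth functions to smooth functions. On a small ball about $M(f)$, the map $\mu\mapsto\hat w_1[M^{-1}\mu]$ sends weak-\* convergent sequences to $C^1$ convergent sequences, and preserves their limits.*

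*Proof.* (a) The equation $w_t=P_{1-t}f+\int_t^1P_{s-t}F(w_s)\,ds$ has an invertible Volterra linearization. The implicit function theorem gives openness and smooth dependence of $w$.

The equation for $\hat w$ is linear with a bounded potential. By the Feynman–Kac formula, $\hat w_t$ lies between two positive multiples of $P_t\mu_0$. Its Duhamel series shows that $\hat w\in L^\infty([\frac12,1]\times\mathcal X)$ depends smoothly on the potential and on the initial measure. Restart Duhamel's formula at $t=\frac12$ and use $\|P_s\|_{L^\infty\to C^{1,1/2}}\le Cs^{-3/4}$. This gives the claim for $\hat w_1$.

Finally, $\hat w$ solves the adjoint of the linearized equation for $w$. Hence $\int(Dw_t\,h)\,\hat w_t$ is constant in $t$, which gives the formula for $DG$.

(b) The solutions $w^n$ exist on a common interval $[1-\tau_0,1]$, with values in a fixed compact subset of $(0,\infty)$. For $\tau\le\tau_0$,

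$$
\|w^n_{1-\tau}-w_{1-\tau}\|_\infty\le\|P_\tau(f_n-f)\|_\infty+C\tau,
$$

and the first term tends to zero. For small $\tau$ and large $n$, Gronwall's inequality continues $w^n$ to time $0$ and gives

$$
\limsup_n\sup_{t\le1-\tau}\|w_t^n-w_t\|_\infty\le C'\tau,
$$

with $C'$ independent of $\tau$. So $w^n$ is uniformly bounded above and away from zero, and $w^n_t\to w_t$ uniformly for each $t<1$. It follows that $\int_0^1\|F'(w^n_t)-F'(w_t)\|_\infty\,dt\to0$. By Feynman–Kac, $\hat w_1[f_n]\to\hat w_1[f]$ uniformly. The uniform $C^{1,1/2}$ bound upgrades this to $C^1$.

(c) By (a), $DM(f)h=\hat w_1h+f\,D\hat w_1h$ is an invertible operator plus a compact one, and its kernel consists of continuous functions. We show that the kernel is zero. The function $\phi=\log w$ satisfies

$$
\partial_t\phi+\tfrac{\sigma^2}2\Delta\phi+\tfrac{\sigma^2}2|\nabla\phi|^2+H(\phi)=0. \tag{10}
$$

For smooth $\varphi$, take the terminal datum $fe^{\tau\varphi}$ and put $\psi=\partial_\tau\phi|_{\tau=0}$. Differentiate (10) twice in $\tau$ and integrate against $\rho^\star$. This gives

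$$
\int\varphi\,DM(f)(f\varphi)=\frac{d^2}{d\tau^2}\Big|_{0}G(fe^{\tau\varphi})
=\int_0^1\!\!\int\big(\sigma^2|\nabla\psi|^2+H''(\phi)\psi^2\big)\,d\rho^\star_t\,dt .
$$

Dropping the gradient term leaves an inequality that extends to continuous $\varphi$ by uniform approximation. If $f\varphi$ is in the kernel, then $\psi=0$, and so $\varphi=\psi_1=0$. The Fredholm alternative and the inverse function theorem now apply.

If $\tilde f\in\mathcal U\cap W^{l,\infty}$, then $w[\tilde f]$ is bounded in $W^{l,\infty}$ uniformly in time, and heat smoothing gives $\hat w_1[\tilde f]\in C^{l+1}$. By induction, $\tilde f=\mu/\hat w_1[\tilde f]$ is smooth whenever $\mu=M(\tilde f)$ is.

For the last claim, take a closed ball $B\subset\mathcal U$ about $f$ on which $M$ is injective and $\hat w_1$ is bounded in $C^{1,1/2}$ and away from zero. Let $\mu_n\rightharpoonup\mu$ in a ball contained in $M(B)$, and put $f_n=M^{-1}\mu_n$. Every subsequence has a further one along which $\hat w_1[f_n]$ converges in $C^1$, say to $v$. Then $f_n\rightharpoonup\mu/v\in B$, and (b) gives $v=\hat w_1[\mu/v]$. Thus $\mu/v=M^{-1}\mu$, which identifies the limit. $\square$

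The second lemma is a known form of the Borsuk–Ulam theorem (see Fadell and Husseini, 1988).

**Lemma A.2.** *Let $S_1,\dots,S_k$ be the unit spheres of Euclidean spaces of dimension $n>(2^k-1)m$, and let $a:S_1\times\dots\times S_k\to\mathbb R^m$ be continuous. Then for some $(h_1,\dots,h_k)$, the value $a(s_1h_1,\dots,s_kh_k)$ is the same for all $s\in\{\pm1\}^k$.*

*Proof.* For nonempty $I\subset\{1,\dots,k\}$ put $a_I=\sum_s\big(\prod_{i\in I}s_i\big)a(s_1h_1,\dots,s_kh_k)$. We need a common zero of these functions. Together they form a section of a sum of line bundles over $(\mathbb{RP}^{n-1})^k$, whose top Stiefel–Whitney class is

$$
\prod_{I\ne\emptyset}\Big(\sum_{i\in I}t_i\Big)^m\in\mathbb F_2[t_1,\dots,t_k]/(t_1^n,\dots,t_k^n).
$$

This is a nonzero polynomial of degree less than $n$. The class is therefore nonzero, and the section vanishes somewhere. $\square$

We next record the higher derivatives of the solution map. Put $W(t)=w_{1-t}$, and let $W_I$ be its mixed derivative in directions $(h_i)_{i\in I}$. Then

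$$
\partial_tW_I=\tfrac{\sigma^2}2\Delta W_I+F'(W)W_I+\sum_{\pi}F^{(|\pi|)}(W)\prod_{B\in\pi}W_B, \tag{11}
$$

where $\pi$ ranges over the partitions of $I$ into at least two blocks. The initial value is $h_i$ if $I=\{i\}$ and zero otherwise.

**Lemma A.3.** *Suppose $F$ is not affine. For $k=1$, and also for arbitrarily large $k$, there is a constant $\bar f\in\mathcal U$ with the following property. For every $n$ there are $n$-dimensional spaces $E_1,\dots,E_k$ of smooth functions such that*

$$
D^{k+1}G(\bar f)(h_1,\dots,h_k,\cdot)\ne0\qquad\text{whenever all }h_i\in E_i\setminus\{0\}.
$$

*Proof.* **Step 1: the base point.** For constant data, $p=\log W$ solves $\dot p=H(p)$. We have $H(0)=0$ and $H(p)\ge H'(0)p$. By comparison and openness, the constants in $\mathcal U$ form an interval $J=(0,b)$ with $1<b\le\infty$.

Suppose $F$ were affine on $J$. Then $b<\infty$, and $F=\lambda(1-w)$ on $J$ with $\lambda>0$. The solution starting at $b$ would stay in $[1,b]$, so $b\in J$, a contradiction. We can therefore arrange one of two cases.

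- **Case I.** $\bar f\in J$ and $F^{(k+1)}(\bar f)\ne0$. This is possible for $k=1$, and for every $k$ if $F|_J$ is not a polynomial. Put $r=1$.
- **Case II.** $F|_J$ is a polynomial of degree $q\ge2$. Take $\bar f=1$, so that $W\equiv1$, and take $k=r(q-1)$ for any $r\ge1$.

**Step 2: oscillating directions.** Let $e_\xi(y)=\exp(\mathrm iK\xi y^{(1)})$, where $y^{(1)}$ is the first coordinate and $K$ is a large integer. Extend all derivatives complex multilinearly. Fix nonzero integers $\xi_0,\dots,\xi_k$, and put $\xi_I=\sum_{i\in I}\xi_i$ and $\nu=\sigma^2/2$. For the directions $e_{\xi_i}$, equation (11) gives $W_I=A_I(t)e_{\xi_I}$, where

$$
\dot A_I=\big(F'(W)-\nu K^2\xi_I^2\big)A_I+\sum_\pi F^{(|\pi|)}(W)\prod_{B\in\pi}A_B .
$$

If $\xi_I\ne0$, every partition of $I$ has a block $B$ with $\xi_B\neq0$. Induction on $|I|$ gives $|A_I|\le C$ for all $I$, and $|A_I(t)|\le Ce^{-\nu K^2t}$ when $\xi_I\ne0$. Here $C$ is independent of $K$. The chain rule for $G=\int\log W(1)\,d\mu_0$ then yields

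$$
D^{k+1}G(\bar f)(e_{\xi_0},\dots,e_{\xi_k})=O(e^{-\nu K^2})\qquad\text{if }\textstyle\sum_i\xi_i\ne0. \tag{12}
$$

Now let $\xi_1,\dots,\xi_k>0$ and $\xi_0=-\sum_{i\ge1}\xi_i$. Every nonempty proper subset has nonzero frequency. The same derivative therefore equals

$$
\mu_0(\mathcal X)\,A_{\{0,\dots,k\}}(1)/W(1)+O(e^{-\nu K^2}).
$$

Iterating Duhamel's formula writes $A_{\{0,\dots,k\}}(1)$ as a finite sum over rooted trees whose leaves $0,\dots,k$ sit at time $0$. An internal vertex with $j\ge2$ children at time $t$ contributes $F^{(j)}(W(t))$. An edge above the leaf set $B$ contributes the exponential of the integral of $F'(W)-\nu K^2\xi_B^2$ over its time interval. The vertex times are integrated out.

Only the edge from the last vertex to time $1$ has zero frequency. If that vertex is at time $t_*$, the integrand is at most $Ce^{-\nu K^2t_*}$ in modulus. Rescale the vertex times by $K^2$ and apply dominated convergence. A tree with $m$ internal vertices, having $j_1,\dots,j_m$ children, contributes

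$$
K^{-2m}\Big(c\prod_{l=1}^mF^{(j_l)}(\bar f)+o(1)\Big),
$$

where $c>0$ depends on the tree and the frequencies.

In Case I, the tree with one internal vertex dominates. In Case II, trees with some $j_l>q$ contribute exactly zero. Since $\sum_l(j_l-1)=k$, the remaining trees have $m\ge r$, with equality exactly when every $j_l=q$. Such trees exist, and their contributions have a common sign. In both cases, for large $K$,

$$
|D^{k+1}G(\bar f)(e_{\xi_0},\dots,e_{\xi_k})|\ge c'K^{-2r},\qquad c'>0. \tag{13}
$$

**Step 3: the spaces.** Let $E_i$ be spanned by $\cos\big(Kl(2n+1)^iy^{(1)}\big)$ for $1\le l\le n$. Normalize $h_i\in E_i\setminus\{0\}$ so that its largest coefficient has modulus $1$, and let $l_i$ be the index of that coefficient. Put $\xi_0=-\sum_il_i(2n+1)^i$, and expand $D^{k+1}G(\bar f)(h_1,\dots,h_k,e_{\xi_0})$ into exponentials.

Expansions in base $2n+1$ with digits in $[-n,n]$ are unique, so exactly one term has total frequency zero. Only finitely many frequency tuples occur. By (12) and (13), the modulus of the sum is at least $2^{-k}c'K^{-2r}-Ce^{-\nu K^2}$, uniformly in the $h_i$. This is positive for large $K$. $\square$

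### A.2 Proof of Proposition 3.1

Let $f\in\mathcal U$ be smooth and put $\phi=\log w$. Test the constraint in (1) against $\phi$ and use (10). For any competitor with any target $\mu_1$,

$$
\begin{aligned}
\int\log f\,d\mu_1-G(f)&=\int_0^1\!\!\int\Big(u\cdot\nabla\phi-\tfrac{\sigma^2}2|\nabla\phi|^2+g\phi-H(\phi)\Big)d\rho_t\,dt\\
&\le\frac1{2\sigma^2}\int_0^1\!\!\int\big(|u|^2+\Psi(g)\big)\,d\rho_t\,dt .
\end{aligned}
$$

Equality holds exactly when $u=u^\star$ and $g=g^\star$ almost everywhere for $\rho$. The linear equation with these smooth coefficients has the unique solution $\rho^\star$. This proves optimality, uniqueness and (5) for smooth $f$. The claim about nearby targets is Lemma A.1(c).

For general $f\in\mathcal U$, take mollifications $f_n$, which converge to $f$ boundedly and almost everywhere. By Lemma A.1(b), $G(f_n)\to G(f)$ and the $M(f_n)$ are uniformly bounded. Dominated convergence shows that the supremum in (5) is at most $G(f)$. The targets $M(f_n)$ give the reverse inequality. $\square$

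### A.3 Proof of Theorem 4.1

**Part (a).** We construct rectangles of four targets. The solver is additive on one of them, while the optimal path is additive on none.

**Step 1: the targets.** Take $\bar f$ from Lemma A.3 with $k=1$, and put $\bar\mu=M(\bar f)$. On the ball from Lemma A.1(c), define the continuous vector field

$$
b[\mu]=\nabla\log\hat w_1[M^{-1}\mu].
$$

Since $D^2G(\bar f)(h,\cdot)=D\hat w_1h$, the operator $D\hat w_1$ has infinite rank on smooth functions. The isomorphism $DM(\bar f)$ preserves smoothness, and $\nabla$ has a one-dimensional kernel. So some coordinate of $Db[\bar\mu]$ has infinite rank on smooth functions. Relabel it as the first.

Put $n=3(N+L)+1$. Choose an $n$-dimensional space $E$ of smooth functions on which $Db^{(1)}[\bar\mu]$ is injective, and any $n$-dimensional space $E'$ of real trigonometric polynomials. For all small $\tau>0$,

$$
b^{(1)}[\bar\mu+\tau h]\ne b^{(1)}[\bar\mu-\tau h]\qquad\text{for every unit }h\in E. \tag{14}
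$$

Choose smooth $2\pi$-periodic functions $\chi$ and $\tilde\chi\not\equiv0$ with disjoint supports and with means $1$ and $0$. For unit vectors $h\in E$, $h'\in E'$ and an integer $K$, set

$$
\mu^{h,h'}(y)=\bar\mu(y)+\tau h(y)\chi(Ky^{(1)})+\tau h'(y)\tilde\chi(Ky^{(1)}).
$$

Fix $\tau$, independently of $K$, so that (14) holds and all these densities lie in a smaller closed ball about $\bar\mu$. They are regular targets. For any quantity $Q$ depending on the target, write

$$
\boxplus Q=\sum_{s,s'=\pm1}ss'\,Q[\mu^{sh,s'h'}].
$$

**Step 2: the optimal path is not additive.** We claim that for some $K$, we have $\boxplus\rho^\star\not\equiv0$ for every pair $(h,h')$. Otherwise there are $K\to\infty$ and pairs $(h_K,h'_K)\to(h,h')$ with $\boxplus\rho^\star\equiv0$.

The optimal path is smooth for $0<t\le1$, and (3) gives

$$
\partial_t\rho^\star=-\tfrac{\sigma^2}2\Delta\rho^\star+\sigma^2\nabla\cdot(\rho^\star\nabla\log\hat w)+g^\star\rho^\star .
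$$

Apply $\boxplus$ at $t=1$. The potentials $M^{-1}\mu$ stay close to $\bar f$, so

$$
\sigma^2\,\nabla\cdot\boxplus(\mu b)=-\boxplus(g_1^\star\mu)=O(1)\quad\text{in }L^\infty. \tag{15}
$$

As $K\to\infty$, we have $\mu^{sh_K,s'h'_K}\rightharpoonup\bar\mu+s\tau h$. By Lemma A.1(c), the corresponding fields $b$ converge uniformly. Therefore, uniformly in $y$,

$$
\boxplus(\mu b)=\tilde\chi(Ky^{(1)})\,V+o(1),\qquad V=2\tau h'\big(b[\bar\mu+\tau h]-b[\bar\mu-\tau h]\big).
$$

Let $\Theta$ be a periodic primitive of $\tilde\chi$. Test (15) against $K^{-1}\Theta(Ky^{(1)})\varphi(y)$, with $\varphi$ smooth. In the limit, the mean of $\tilde\chi^2$ times $\int V^{(1)}\varphi$ is zero. Hence $V^{(1)}\equiv0$. This contradicts (14), because $h'$ vanishes on no open set.

Fix a value of $K$ as in the claim. By continuity and compactness,

$$
\varepsilon:=\frac14\min_{h,h'}\int_0^1\|\boxplus\rho_t^\star\|_{\rm BL}\,dt>0 .
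$$

Let $\mathcal K$ be the set of all the targets $\mu^{h,h'}$.

**Step 3: the solver is additive somewhere.** Let $A$ be the support of $y\mapsto\chi(Ky^{(1)})$. Given a solver, define the continuous map

$$
a(h,h')=\Big(\eta,\ \Big(\int_A\gamma_0(i,y)\,dy\Big)_{i\le N}\Big)\in\mathbb R^{L+N},
$$

evaluated at the target $\mu^{h,h'}$. By Lemma A.2, there is a pair $(h,h')$ for which the four targets $\mu^{sh,s'h'}$ give the same value of $a$.

Consider the static problem restricted to $y\in A$, with the source masses recorded in $a$ and the target restricted to $A$. The restriction of the optimal $\gamma$ is its unique minimizer. Indeed, any other competitor of no greater cost could be pasted into $\gamma$, contradicting uniqueness in (6). The same holds on $A^c$, with the remaining source masses.

On $A$, the four targets do not depend on $s'$. So neither the restricted minimizer nor its contribution to (7) depends on $s'$. Likewise, the contribution of $A^c$ does not depend on $s$. Thus $\boxplus\rho_t=0$ for all $t$. By the triangle inequality, the error is at least $\varepsilon$ at one of the four targets.

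**Part (b).** This is the construction of Chen et al. (2022) and Z. Wang et al. (2026), in our notation. For $F=\lambda(1-w)$, every smooth positive $f$ lies in $\mathcal U$, and

$$
w_t=1+e^{-\lambda(1-t)}P_{1-t}(f-1),\qquad\hat w_t=e^{-\lambda t}P_t(\mu_0/w_0).
$$

Put $r(i,y)=m_ip_1(y-x_i)$. Take $c=\infty$ if $\gamma_0<\gamma_1$, and otherwise

$$
c=\sigma^2\Big[\gamma_1\log\frac{\gamma_1}{e^{-\lambda}r}+(\gamma_0-\gamma_1)\log\frac{\gamma_0-\gamma_1}{(1-e^{-\lambda})r}\Big].
$$

Gibbs' inequality, applied for each $i$, shows that every semi-coupling satisfies

$$
\int\log f\,d\mu_1-\sigma^{-2}\int_Zc\,dz\le G(f). \tag{16}
$$

Equality holds exactly when $\gamma_1=e^{-\lambda}rf/w_0(x_i)$ and $\gamma_0-\gamma_1=(1-e^{-\lambda})r/w_0(x_i)$. This semi-coupling has target $M(f)$, so it is the unique minimizer for that target. It depends continuously on the target by Lemma A.1(c).

As conditional path, take the time-$t$ law of the Brownian bridge from $x_i$ to $y$, with mass

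$$
\gamma_1+(\gamma_0-\gamma_1)\frac{e^{-\lambda t}-e^{-\lambda}}{1-e^{-\lambda}} .
$$

The mixture (7) is then $P_t(\mu_0/w_0)\big(e^{-\lambda}P_{1-t}f+e^{-\lambda t}-e^{-\lambda}\big)=w_t\hat w_t$. $\square$

### A.4 Proof of Theorem 4.2

**Sufficiency.** Use the cost from part (b) above, and extend $\mathcal S$ by $+\infty$ to measures without a density. It is convex and weakly lower semicontinuous, because relative entropy is convex with weakly compact sublevel sets. The function $\mathrm{RUOT}(\mu_0,\cdot)$ is also convex and weakly lower semicontinuous (Baradat and Lavenant, 2021, Section 2.2). By (5) and (16), the two functions have the same Legendre transform on smooth functions. They are therefore equal.

**Necessity.** Suppose that $F$ is not affine and that a static form of order $k$ exists. Divide $c$ by $\sigma^2$. Take $k'\ge k$ and $\bar f$ from Lemma A.3. Choose $r_0>0$ so that the closed ball of radius $r_0$ about $\bar f$ lies in $\mathcal U$.

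**Step 1: finitely many multipliers.** Let $\Gamma$ be the set of semi-couplings from $\mu_0$ with integrable cost and arbitrary target. By (5),

$$
G(f)=\sup_{\gamma\in\Gamma}J_f(\gamma),\qquad J_f(\gamma)=\int_Z\Big(\sum_{l=1}^k\gamma_l\log f(y_l)-c(z,\gamma)\Big)dz .
$$

Let $\mathcal D$ consist of all functions obtained by pasting finitely many elements of $\Gamma$ along a measurable partition of $Z$. Put $b(\gamma)=\big(\int\gamma_0(i,\cdot)-m_i\big)_{i\le N}$, so that $\Gamma=\{\gamma\in\mathcal D:b(\gamma)=0\}$.

The measure on $Z$ has no atoms. By Lyapunov's convexity theorem, the set $\{(b(\gamma),J_f(\gamma)):\gamma\in\mathcal D\}$ is convex.

Suppose $\gamma$ is pasted from $n\ge2$ elements of $\Gamma$. Permuting these elements cyclically among the pieces gives $n$ pastings whose $b$-values sum to zero. Hence $-b(\gamma)/(n-1)\in b(\mathcal D)$. It follows that $0$ is in the relative interior of $b(\mathcal D)$.

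Let $\mathsf A\subset\mathbb R^N$ be the span of $b(\mathcal D)$. Finite-dimensional Lagrange duality now gives

$$
G(f)=\min_{a\in\mathsf A}\ \sup_{\gamma\in\mathcal D}\{J_f(\gamma)-a\cdot b(\gamma)\}. \tag{17}
$$

**Step 2: an envelope of polynomials.** For $e\in\{\pm1\}^k$ and $\|\zeta\|_\infty\le1$, define the following functions of $z=(i,y_1,\dots,y_k)$:

$$
\omega_e^\zeta=\prod_{l=1}^k\frac{1+e_l\zeta(y_l)}2,\qquad
\ell_e(a,\gamma)=\sum_{l=1}^k\gamma_l\log(\bar f+r_0e_l)-c(z,\gamma)-a_i\gamma_0 .
$$

Set

$$
Q(a,\zeta)=\sum_ia_im_i+\sum_e\sup_{\gamma\in\mathcal D}\int_Z\omega_e^\zeta\,\ell_e(a,\gamma)\,dz .
$$

This function has four properties.

1. It is convex in $a$, and $Q(a,\zeta)\ge c_0|a|-C$ on $\mathsf A$, with $c_0>0$ and $C$ independent of $\zeta$. For the bound, use the same $\gamma$ for all $e$, chosen from a finite set whose $b$-values surround $0$ in $\mathsf A$.
2. It is sequentially lower semicontinuous under $a_n\to a$ and $\zeta_n\rightharpoonup\zeta$. Indeed, the factors of $\omega_e^\zeta$ involve distinct variables, so $\omega_e^{\zeta_n}\rightharpoonup\omega_e^\zeta$.
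3. For each $a$, either $Q(a,\cdot)=\infty$ on the open unit ball, or $Q(a,\cdot)$ is a polynomial of degree at most $k$ that is weak-* sequentially continuous on the closed ball. To see this, note that pasting makes the family $\{\ell_e(a,\gamma):\gamma\in\mathcal D\}$ closed under maxima. The supremum in $Q$ therefore equals $\int\omega_e^\zeta\ell_e^*(a)$, where $\ell_e^*(a)$ is the essential supremum of the family. If every $\ell^*_e(a)$ is integrable, the second alternative holds. Otherwise the first holds.
4. If $\zeta$ takes only the values $\pm1$, the $\omega_e^\zeta$ are the indicators of a partition. By pasting, $Q(a,\zeta)$ is then the inner supremum in (17) for $f=\bar f+r_0\zeta$.

We deduce that

$$
G(\bar f+r_0\zeta)=\min_{a\in\mathsf A}Q(a,\zeta)\qquad(\|\zeta\|_\infty<1). \tag{18}
$$

Choose $\{\pm1\}$-valued functions $\zeta_n\rightharpoonup\zeta$. The identity holds at $\zeta_n$ by property 4, and its left side converges by Lemma A.1(b). Property 3 gives $G(\bar f+r_0\zeta)\le Q(a,\zeta)$ for each $a$. The minimizers at $\zeta_n$ are bounded by property 1, and any limit point attains equality by property 2.

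**Step 3: a cube with one multiplier.** For $\epsilon>0$, let $a_\epsilon(\zeta)$ be the unique minimizer of $Q(\cdot,\zeta)+\epsilon|\cdot|^2$ on $\mathsf A$. Suppose $\epsilon_n\to\epsilon\ge0$ and $\zeta_n\to\zeta$ in norm within the open ball. By properties 1–3, the sequence $a_{\epsilon_n}(\zeta_n)$ is bounded and its limit points minimize $Q(\cdot,\zeta)+\epsilon|\cdot|^2$. In particular, $a_\epsilon$ is continuous.

Take spaces $E_1,\dots,E_{k'}$ of dimension $2^{k'}N$ from Lemma A.3, and fix a small $\tau>0$. Apply Lemma A.2 to $a_\epsilon(\tau\sum_ih_i)$ and let $\epsilon\to0$ along a subsequence. We obtain unit vectors $h_i\in E_i$ and a single $a$ that attains the minimum in (18) at all the points

$$
\zeta^s=\tau\sum_is_ih_i,\qquad s\in\{\pm1\}^{k'}.
$$

The differentiable function $\zeta\mapsto Q(a,\zeta)-G(\bar f+r_0\zeta)$ is nonnegative and vanishes at each $\zeta^s$. Its derivative therefore vanishes there. Since $D_\zeta Q(a,\cdot)$ is a polynomial of degree less than $k'$,

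$$
\sum_ss_1\cdots s_{k'}\,DG(\bar f+r_0\zeta^s)=0 .
$$

Divide by $(2r_0\tau)^{k'}$, and let $\tau\to0$ along a subsequence on which the $h_i$ converge. We get $D^{k'+1}G(\bar f)(h_1,\dots,h_{k'},\cdot)=0$ with unit vectors $h_i\in E_i$. This contradicts Lemma A.3. $\square$

### A.5 Proof of Theorem 5.1

Sufficiency is the theorem of Baradat and Lavenant quoted in Section 5.1, with one initial cell. For necessity, assume (8) and put $\beta=\sigma^2/\kappa$.

**Step 1: a Laplace functional.** Take the Legendre transform of (8) at $(\varphi,\sigma^2\log f)$, with $\varphi$ continuous and $f\in\mathcal U$ smooth. Passing to the lower semicontinuous envelope does not change a Legendre transform. On the left we use the Gibbs variational formula, restricting first to events on which both total masses are bounded. On the right we use (5), whose proof also covers $\mu_0=0$. We obtain

$$
\kappa\log\mathbb E_R\exp\big(\kappa^{-1}\langle\varphi,X_0\rangle+\beta\langle\log f,X_1\rangle\big)=\Lambda^*(\varphi+\sigma^2\log w_0).
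$$

The choice $f=1$ identifies $\Lambda^*$. The choice $\varphi=0$ then gives

$$
\mathbb E_R\,e^{\beta\langle\log f,X_1\rangle}=\Phi(w_0[f]),\qquad\Phi(v):=\mathbb E_R\,e^{\beta\langle\log v,X_0\rangle}. \tag{19}
$$

By the moment assumption, $\Phi$ is smooth on an open neighbourhood $\mathcal O$ of $1$ in $C(\mathcal X)$. Its derivative at each point of $\mathcal O$ is a nonzero positive measure. Write $\mathcal Z(f)=\Phi(w_0[f])$.

Fix any $b>0$ and $y_0\in\mathcal X$. Choose a smooth $f$ with values between $1$ and $b$, equal to $b$ at $y_0$ and to $1$ outside a small ball. By Lemma A.1(b), if the ball is small enough then $f\in\mathcal U$ and $w_0\in\mathcal O$.

**Step 2: positivity.** Let $h_1,\dots,h_k\ge0$ be small and smooth, with disjoint supports. Then $\log(f+\sum_{i\in I}h_i)=\log f+\sum_{i\in I}\log(1+h_i/f)$. Hence (19) gives

$$
\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\mathcal Z\Big(f+\sum_{i\in I}h_i\Big)
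=\mathbb E_R\Big[e^{\beta\langle\log f,X_1\rangle}\prod_{i}\big(e^{\beta\langle\log(1+h_i/f),X_1\rangle}-1\big)\Big]\ge0 .
$$

Given a smooth $h\ge0$, take $h_i=\tau h\,\chi_i(Ky^{(1)})$, where the $\chi_i\ge0$ are smooth and periodic, with mean $1$ and disjoint supports. Let $K\to\infty$, using Lemma A.1(b). Then divide by $\tau^k$ and let $\tau\to0$. This yields

$$
D^k\mathcal Z(f)(h,\dots,h)\ge0. \tag{20}
$$

**Step 3: concentration.** Fix $k\ge2$. Put $\mathsf p_t=p_{t+\epsilon}(\cdot-y_0)$ and take $h=\mathsf p_0$. Define

$$
I_l=\int_0^1(s+\epsilon)^{-d(l-1)/2}\,ds,\qquad\text{so that } I_1=1.
$$

Since $d\ge2$, for each $l\ge2$ we have $I_l\to\infty$ as $\epsilon\to0$, and

$$
c\,\epsilon^{1-d(l-1)/2}\le I_l\le C\epsilon^{1-d(l-1)/2}|\log\epsilon| .
$$

Thus $I_lI_{l'}=o(I_{l+l'-1})$ for $l,l'\ge2$. For a partition $\pi$ of $l$ elements, iteration gives

$$
I_{|\pi|}\prod_{B\in\pi}I_{|B|}=o(I_l)\quad(2\le|\pi|<l),\qquad\prod_{B\in\pi}I_{|B|}=o(I_l)\quad(2\le|\pi|\le l). \tag{21}
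$$

Let $W_l=D^lW(f)(h,\dots,h)$, and let $U(t,s)$ be the propagator of $\frac{\sigma^2}2\Delta+F'(W)$. Its kernel is comparable to that of $P_{t-s}$, so $W_1(t)$ is comparable to $\mathsf p_t$. Also $\mathsf p_s^{\,j}\le C(s+\epsilon)^{-d(j-1)/2}\mathsf p_s$.

We claim that $|W_l(t)|\le CI_l\,\mathsf p_t$. If this holds at lower orders, the term of Duhamel's formula for (11) indexed by $\pi$ is at most $CI_{|\pi|}\prod_BI_{|B|}\,\mathsf p_t$ in modulus. By (21), this proves the claim by induction. It also shows that only the partition into singletons contributes at order $I_l$.

In the chain rule for $\mathcal Z=\Phi(W(1))$, the terms with higher derivatives of $\Phi$ are $o(I_k)$, again by (21). Therefore

$$
D^k\mathcal Z(f)(h,\dots,h)=\int_0^1\!\!\int F^{(k)}(W(s))\,W_1(s)^k\,d\mathfrak m_s\,ds+o(I_k),
$$

where $\mathfrak m_s=U(1,s)^*D\Phi(w_0)$. These positive measures do not depend on $\epsilon$. They have bounded mass, and for $s\le\frac12$ their densities are bounded away from zero.

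Suppose $F^{(k)}(b)<0$. Then $F^{(k)}(W)\le-c$ on a region $\{s\le s_0,\ |y-y_0|\le s_0\}$. The integral of $\mathsf p_s^{\,k}$ over this region is at least $c'I_k-O(1)$, by the Gaussian lower bound on the heat kernel. Outside the region, $W_1$ is bounded uniformly in $\epsilon$. So the derivative is at most $-c''I_k+o(I_k)$ with $c''>0$, which contradicts (20).

**Step 4: the power series.** We have shown that $F^{(k)}\ge0$ on $(0,\infty)$ for all $k\ge2$. By Bernstein's theorem (Widder, 1941, Chapter IV), a nonnegative function on $(0,\infty)$ with all derivatives nonnegative is an everywhere convergent power series with nonnegative coefficients. Applying this to $F''$ gives $F(w)=\sum_{j\ge0}q_jw^j$, with $q_j\ge0$ for $j\ge2$.

Now $H''(p)=\sum_j(j-1)^2q_je^{(j-1)p}>0$. Letting $p\to-\infty$ gives $q_0\ge0$. Finally, $F(1)=0$ gives $q_1=-\sum_{j\ne1}q_j$, which is (2). $\square$

### A.6 Proof of Theorem 5.2

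**Step 1: the static problem.** Put $\lambda=\sum_{j\neq1}q_j$. The process does not explode, because $\sum_jjq_j<\infty$. Let $\mathbb E_{t,y}$ refer to the reference process started from one cell at $(t,y)$. We use McKean's (1975) formula

$$
w_t(y)=\mathbb E_{t,y}\prod_jf(Y_j).
$$

It remains valid when $f$ exceeds $1$. Indeed, by conditioning on the first event, the right side is the minimal nonnegative solution of

$$
v_t=e^{-\lambda(1-t)}P_{1-t}f+\int_t^1e^{-\lambda(s-t)}P_{s-t}\sum_{j\ne1}q_jv_s^j\,ds .
$$

The function $w$ is a bounded solution of this equation. The minimal solution is therefore bounded, and it equals $w$ by Gronwall's inequality. In particular, the root marginal of $\gamma^\star$ is $\mu_0$.

Apply McKean's formula on $[0,t]$ with terminal datum $w_t+\tau\psi$, and differentiate at $\tau=0$. As in Lemma A.1(a), for bounded $\psi$,

$$
\int\frac{\mu_0(dx)}{w_0(x)}\,\mathbb E_{0,x}\Big[\sum_{v\in\mathcal N_t}\psi(X_t^v)\prod_{v'\in\mathcal N_t\setminus\{v\}}w_t(X_t^{v'})\Big]=\int\psi\,\hat w_t . \tag{22}
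$$

Let $\Xi_v$ be a functional of the subtree issued from $v$ at time $t$. By the branching property and (22), whenever the integrals converge absolutely,

$$
\mathbb E^\star\sum_{v\in\mathcal N_t}\Xi_v=\int\hat w_t(y)\,\mathbb E_{t,y}\Big[\Xi\prod_jf(Y_j)\Big]dy, \tag{23}
$$

where $\mathbb E^\star$ is built from $\gamma^\star$. Taking $\Xi=\psi(X_t)$ shows that the mean population is $w_t\hat w_t=\rho_t^\star$. Thus $\gamma^\star$ is feasible for (9).

Every feasible $\gamma$ satisfies

$$
\mathrm{KL}(\gamma\|R^z)=\mathrm{KL}(\gamma\|\gamma^\star)+\int\log f\,d\mu_1-G(f).
$$

So $\gamma^\star$ is the unique solution, and Proposition 3.1 gives the value.

**Step 2: the drift.** Under $\mathbb E_{t,y}$, let $T\le1$ be the end time of the initial cell. Given $T$, its end position $X_T$ is Gaussian with mean $y$ and covariance $\sigma^2(T-t)I$. The conditional mean of $\prod_jf(Y_j)$ given $(T,X_T)$ is a bounded function that does not depend on $y$. Differentiating the Gaussian density gives

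$$
\mathbb E_{t,y}\Big[\frac{X_T-y}{T-t}\prod_jf(Y_j)\Big]=\sigma^2\nabla w_t(y).
$$

This is justified by the bound $\mathbb E(T-t)^{-1/2}\le C(1-t)^{-1/2}$, which is also integrable in $t$. By (23), the term of $\mathcal L_{\rm tree}$ that is linear in $u_\theta$ equals

$$
-2\int_0^1\!\!\int u_\theta\cdot\sigma^2\hat w\nabla w\,dy\,dt=-2\int_0^1\!\!\int u_\theta\cdot u^\star\,d\rho_t^\star\,dt .
$$

**Step 3: the growth rate.** Under the reference law, a cell at $(t,y)$ is replaced by $j$ cells at rate $q_j$. Their descendants then have expected weight $w_t(y)^j$. By the compensation formula and (22), such events have intensity $q_jw^j\hat w\,dy\,dt$ under $\mathbb E^\star$. By (2) and (4),

$$
\sum_{j\ne1}(j-1)q_jw^j\hat w=\big(wF'(w)-F(w)\big)\hat w=g^\star\rho^\star .
$$

The term linear in $g_\theta$ therefore equals $-2\int_0^1\!\int g_\theta g^\star\,d\rho_t^\star\,dt$. By Step 1, the quadratic terms equal $\int_0^1\!\int(|u_\theta|^2+g_\theta^2)\,d\rho_t^\star\,dt$. Completing the squares proves the theorem. $\square$
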